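\documentclass[onecolumn,nofootinbib,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{A generic rank-one barrier to stationary collective learning\\
in shallow or strongly coupled linear networks without detailed balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural networks trained on private data can learn each other's tasks when their parameters are diffusively coupled. The effective theory of this phenomenon describes stationary states with one learned feature. We ask how far the stationary picture extends, for bias-free linear networks with weight decay. Fix a coupling strength and any strongly connected coupling graph that violates detailed balance. For $N$ networks with one hidden layer, $c$ outputs and input dimension above $Nc$, we prove that for almost every regression dataset all stationary states have rank at most one, whatever the width. The same holds for cross-entropy with one class per network and sufficiently many generic samples. Stationary accuracy on balanced classes is then at most $2/N$, whereas with detailed balance it can be $1$. At any depth, for generic whitened regression data and sufficiently strong coupling $\sigma$, the predictions always converge, but the parameters converge only if the limit has rank at most one. Otherwise they rotate forever at a speed of exact order $1/\sigma$. Examples show that the dimension threshold is optimal up to an absolute constant for even $c$, and that strong coupling cannot be dropped beyond one hidden layer.
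\end{abstract}

\maketitle

A population of learners can acquire abilities that no member could extract from its own experience. Arola-Fern\'andez and Lacasa \cite{AL} studied this effect in neural networks that each see one class of data and pull their parameters towards those of their neighbors. They reduced every linear network to one scalar, obtained a deformed Ginzburg--Landau equation, and read the onset of collective learning from its stationary states. Their analysis uses uniform all-to-all coupling, and they list directed supra-networks among the open directions. The scalar equation suggests that directedness is harmless. It is cooperative and irreducible on every strongly connected graph, so almost all of its trajectories approach the stationary set \cite{Hirsch}.

The convergence theory closest to this model relies on symmetric coupling. Decentralized gradient descent is then descent on a penalized loss \cite{ZengYin}, whose landscape is understood for convex losses \cite{HR} and for a form of distributed matrix factorization \cite{Zhu}. Time-dependent collective states, on the other hand, are familiar in physics. Non-reciprocal interactions produce rotating phases \cite{Fruchart,Hanai}, and diffusion between suitably designed nonlinear units produces chaos \cite{Nijholt}. Field and Krupa \cite{Field,Krupa} showed that a generic equivariant vector field drifts along its invariant group orbits as much as symmetry permits. That principle does not settle the matter for learning, since changing the data explores only a finite-dimensional family of gradient perturbations.

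On which supra-networks can an ensemble learn several features and come to rest? What does it do when it cannot? Does depth change the answer? In this Letter we show that the dividing line is detailed balance, both for shallow linear networks with high-dimensional inputs and for strongly coupled linear networks of any depth. For generic data, any violation of it removes \emph{every} stationary state of rank two or more, stable or not. To our knowledge, no such restriction was known. We also construct examples in which the barrier fails outside these two regimes.

\medskip
\noindent{\bf Collective learning model --}
Each of $N$ units is a linear network without biases, with $n$ inputs, $c$ outputs and $D$ hidden layers of width $h$. Unit $i$ has parameters $\theta_i=(\Theta_{i,1},\dots,\Theta_{i,D+1})$ and computes $W_i=\Theta_{i,D+1}\cdots\Theta_{i,1}$. Its loss is $\cL_i=\ell_i(W_i)+\frac\gamma2|\theta_i|^2$, where $|\cdot|$ is the Euclidean (Frobenius) norm. The continuous-time dynamics of Ref.~\cite{AL} is
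\begin{equation}
\dot\theta_i=-\nabla\cL_i(\theta_i)-\sigma(\Lambda\theta)_i,\qquad
(\Lambda\theta)_i=\frac1N\sum_j q_{ij}(\theta_i-\theta_j).
\label{eq:flow}
\end{equation}
Throughout, $\sigma,\gamma>0$ and the weights $q_{ij}\ge0$ define a strongly connected graph $Q$. The stationary states of Eq.~(\ref{eq:flow}) are also the fixed points of the full-batch discrete update, at any learning rate.

We consider two tasks. In \emph{regression},
\[
\ell_i(W)=\tfrac12\operatorname{tr}(WC_iW^\top)-\langle\Delta_i,W\rangle ,
\]
where $C_i$ is the second moment of the private inputs and $\Delta_i\in\R^{c\times n}$ is the input-output correlation. The latter is the matrix version of the quenched disorder $\delta_i$ of Ref.~\cite{AL}. For \emph{whitened} inputs, $C_i=I$, we write $\ell_i=\frac12|W-\Delta_i|^2$. In \emph{private classification}, $c=N$ and unit $i$ holds $P$ samples $x_{i\mu}$, all of class $i$. Its loss is the cross-entropy $\ell_i(W)=-P^{-1}\sum_\mu\log p_i(Wx_{i\mu})$, with $p$ the softmax.

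Let $\pi$ be the positive probability vector with $\pi^\top\Lambda=0$. Bars denote $\pi$-averages over units, $\langle\theta,\theta'\rangle_\pi=\sum_i\pi_i\langle\theta_i,\theta_i'\rangle$, and $\bar\cL=\sum_i\pi_i\cL_i$ is the pooled loss of a single network. On every such graph,
\begin{equation}
\langle\theta,\Lambda\theta\rangle_\pi=\frac1{2N}\sum_{ij}\pi_iq_{ij}|\theta_i-\theta_j|^2\ge0 .
\label{eq:dirichlet}
\end{equation}
We call $Q$ \emph{reversible} if it satisfies detailed balance, that is, if all currents $f_{ij}=(\pi_iq_{ij}-\pi_jq_{ji})/2N$ vanish. A single one-way link makes $Q$ irreversible. So does an arbitrarily small change of one entry $q_{ij}$ of the all-to-all graph, when $N\ge3$.

For reversible $Q$, Eq.~(\ref{eq:flow}) is the gradient flow, in the metric $\langle\cdot,\cdot\rangle_\pi$, of the coercive analytic function
\begin{equation}
\mathcal F=\sum_i\pi_i\cL_i(\theta_i)+\frac\sigma2\langle\theta,\Lambda\theta\rangle_\pi .
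\label{eq:free}
\end{equation}
Every trajectory therefore converges \cite{Loj}. If $h\ge N$ and a linear map separates the classes, then for small $\gamma$ and subsequently large $\sigma$ there is a stationary state in which every unit classifies the whole pooled sample correctly (App.~\ref{app:rev}).

\medskip
\noindent{\bf Stationary theory --}
From now on $Q$ is irreversible. We write $s_1\ge s_2\ge\dots$ for singular values and proceed by depth.

\medskip
\noindent\emph{Linear regression $(D=0)$} --
The losses are convex, so by Eq.~(\ref{eq:dirichlet}) the flow contracts at rate $\gamma$. For whitened data it converges to $W=((1+\gamma)I+\sigma\Lambda)^{-1}\Delta$, and generically each $W_i$ has full rank. There is no barrier.

\medskip
\noindent\emph{Shallow networks $(D=1)$} --
Write $W_i=U_iV_i^\top$, with $U_i\in\R^{c\times h}$ and $V_i\in\R^{n\times h}$. The \emph{hidden rank} of a state is the rank of the matrix obtained by stacking all $U_i$ and $V_i$. It counts the hidden neurons in use, up to a common rotation, and bounds the rank of every $W_i$.

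\begin{theorem}\label{thm:shallow}
Let $D=1$. Fix any irreversible $Q$, any $\sigma,\gamma>0$ and any width $h$. Every stationary state has hidden rank at most one
\begin{enumerate}
\item[(a)] in regression with $n>Nc$ and any fixed $C_i$, for Lebesgue-almost every $(\Delta_1,\dots,\Delta_N)$;
\item[(b)] in private classification with $n>N(N-1)$ and $P\ge2Nn$, for Lebesgue-almost every choice of samples.
\end{enumerate}
\end{theorem}

The mechanism resembles the level-crossing count of von Neumann and Wigner \cite{vNW}. The $r$ neurons in use lie in the kernel of a matrix built from the residual errors. For a symmetric matrix, an $r$-dimensional kernel costs $r(r+1)/2$ conditions. This equals the freedom available in choosing $r$ kernel vectors up to rotation. We show that every violation of detailed balance costs at least one further condition once $r\ge2$. Appendix~\ref{app:shallow} gives the proof and derives the following consequences.

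\begin{corollary}\label{cor}
Assume the hypotheses of Theorem~\ref{thm:shallow}, with data outside its null set. In case (b), every unit in every stationary state has accuracy at most $2/N$ on any class-balanced set, counting ties as errors. In case (a), let the inputs be whitened, let $h\ge2$, and suppose that
\begin{equation}
s_2(\Delta_i)>\gamma+2Nc\,\sigma\max_j\Lambda_{jj}\quad\text{for some }i .
\label{eq:unstable}
\end{equation}
Then the parameters fail to converge from almost every initial condition.
\end{corollary}

With ten classes, stationary accuracy is thus capped at $20\%$, twice that of a unit which always outputs its own class.

\medskip
\noindent\emph{Networks of any depth $(D\ge1)$} --
The group $\cG=O(h)^D$ rotates the hidden layers of all units simultaneously, by $\Theta_{i,d}\mapsto O_d\Theta_{i,d}O_{d-1}^\top$ with $O_0$ and $O_{D+1}$ the identity. It preserves every $W_i$ and commutes with the flow. A generator $J$ of this action is skew and satisfies $\langle J\theta_i,\nabla\cL_i\rangle=0$, the Noether identity of gradient learning \cite{Kunin}. Hence
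\begin{equation}
\langle J\theta,\dot\theta\rangle_\pi=\sigma\sum_{ij}f_{ij}\,\big\langle J(\theta_i-\bar\theta),\,\theta_j-\bar\theta\big\rangle ,
\label{eq:noether}
\end{equation}
where $\bar\theta$ can be subtracted because the rows and columns of $f$ sum to zero. Currents convert disagreement between units into a torque on the hidden layers. At strong coupling this determines the fate of every trajectory.

\begin{theorem}\label{thm:deep}
Consider whitened regression with any $D\ge1$, $h\ge2$, $n$ and $c$. Fix an irreversible $Q$ and $\gamma>0$. For almost every $(\Delta_1,\dots,\Delta_N)$ there are $\sigma_0,a,b>0$ such that, for every $\sigma\ge\sigma_0$ and every initial condition, the maps $W_i(t)$ converge to limits of a common rank $r$, and:
\begin{enumerate}
\item[(i)] if $r\le1$, the parameters converge;
\item[(ii)] if $r\ge2$, they approach an orbit of $\cG$ on which the motion is a rigid rotation, and
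\[
a/\sigma\le\lim_{t\to\infty}|\dot\theta(t)|\le b/\sigma .
\]
\end{enumerate}
In particular, all stationary states have rank at most one. Case (ii) holds on a nonempty open set of initial conditions if $\bar\cL$ has a local minimum of rank at least two. It holds for almost every initial condition if $D=1$ and $s_2(\bar\Delta)>\gamma$.
\end{theorem}

The proof is in App.~\ref{app:deep}. It shows that each critical orbit of the pooled loss survives at large $\sigma$ with its rank unchanged. Rank-one critical points thus give stationary states, so the bound of one is attained. Further features can be learned too, but only by an ensemble that keeps moving.

\medskip
\noindent{\bf Examples --}
A rotating state can be written in closed form. Take $D=1$, whitened inputs and $n=c=h=2$, on a directed ring of three units with coupling term $\sigma(\theta_{k+1}-\theta_k)$. Identify $\R^2$ with $\mathbb C$, put $\zeta=e^{2\pi\mathrm i/3}$, and choose $\alpha>\beta>0$. Let
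\begin{equation}
U_k(t)z=V_k(t)z=\alpha e^{\mathrm i\Omega t}z+\beta\zeta^ke^{-\mathrm i\Omega t}z^*,\qquad
\Omega=-\frac{\sqrt3}{2}\,\frac{\sigma\beta^2}{\alpha^2+\beta^2}.
\label{eq:ring}
\end{equation}
Each $W_k$ is constant and has rank two. Choose the data so that $(\Delta_k-W_k-\gamma)z=\lambda z+\eta\zeta^kz^*$, with $\lambda\in\R$ and $\eta\in\mathbb C$. Then Eq.~(\ref{eq:flow}) reduces to
\[
\mathrm i\Omega\alpha=\lambda\alpha+\eta\beta,\qquad
-\mathrm i\Omega\beta=\lambda\beta+\eta\alpha+\sigma(\zeta-1)\beta .
\]
The imaginary parts hold with $\operatorname{Im}\eta=\Omega\alpha/\beta$. The real parts determine $\lambda$ and $\operatorname{Re}\eta$, because $\alpha\ne\beta$.

One might expect symmetry alone to force such drift on every irreversible graph. The next result, proved in App.~\ref{app:star}, shows that it does not.

\begin{theorem}\label{thm:sharp}
Consider whitened regression with $h=c$ even and any $\sigma,\gamma>0$. In each of the following cases there are an irreversible $Q$ and a nonempty open set of data admitting a stationary state in which all but three units have rank $c$:
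\begin{enumerate}
\item[(a)] $D=1$, $N=8k+3$ with $k\ge2$, and $n=c(N-11)/8$;
\item[(b)] $D\ge2$, $N=19$, and any $n\ge c$.
\end{enumerate}
\end{theorem}

For even $c$, the threshold $n>Nc$ of Theorem~\ref{thm:shallow}(a) is therefore optimal up to a factor that tends to $8$ as $N$ grows. Moreover, no assumption of large input dimension extends that theorem to $D\ge2$.

\medskip
\noindent{\bf Discussion --}
The scalar theory of Ref.~\cite{AL} keeps one feature per unit. In the regimes above, and without detailed balance, one feature is also the most that a stationary state can hold for generic data. An effective theory with several features must then include rotating states, which gives a concrete reason for the complex-valued extension proposed in that work. The obstruction concerns parameters: by Theorem~\ref{thm:deep}, the test loss can level off while the hidden representation drifts indefinitely, with no noise in the dynamics.

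Our proofs use the continuous symmetry of linear hidden layers and do not cover the ReLU networks simulated in Ref.~\cite{AL}. They also leave open whether the predictions converge at intermediate coupling, and whether the barrier holds for \emph{stable} stationary states of deep networks at every coupling.

\appendix

\section{Analytical results for shallow networks}\label{app:shallow}

Put $H=\gamma I+\sigma\Lambda$, $K=H^{-1}$ and $R_i=-\nabla\ell_i(W_i)$. Stationarity reads
\begin{equation}
R_iV_i=\sum_jH_{ij}U_j,\qquad R_i^\top U_i=\sum_jH_{ij}V_j .
\label{eq:stat}
\end{equation}
We first treat the residuals $R_i$ as free variables and count dimensions. We use two facts about semialgebraic sets \cite{BCR}. A set of dimension $d$ is a finite union of smooth manifolds of dimension at most $d$. If all nonempty fibers of a semialgebraic map $\varphi$ on $S$ have dimension between $d_1$ and $d_2$, then $d_1\le\dim S-\dim\varphi(S)\le d_2$.

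\subsection{The coupling matrix}

\begin{lemma}\label{lem:K}
(i) All entries of $K$ are positive. (ii) There are distinct $i,j,k$ with $K_{ij}K_{jk}K_{ki}\ne K_{ji}K_{kj}K_{ik}$. (iii) The matrix $(H_{ij}/K_{ij})$ is not symmetric positive definite.
\end{lemma}

\begin{proof}
(i) Write $H=(\gamma+d)I-d\Pi$ with $d=\sigma\max_j\Lambda_{jj}$. The matrix $\Pi$ is stochastic and irreducible, so the Neumann series for $K$ has positive entries.

(ii) This is Kolmogorov's cycle criterion. Equality is automatic when two indices coincide. If it held for all triples, then $w_i=K_{1i}/K_{i1}$ would satisfy $w_iK_{ij}=w_jK_{ji}$. Inverting gives $w_iH_{ij}=w_jH_{ji}$, so $Q$ would be reversible.

(iii) Let $d_i=\sum_{k\ne i}|H_{ik}|=H_{ii}-\gamma>0$. For $i\ne j$, the identity $(HK)_{ij}=0$ gives $H_{ii}K_{ij}\le d_i\max_kK_{kj}$. The maximum is therefore attained at $k=j$, and $K_{jj}/K_{ij}\ge H_{ii}/d_i$. Consequently
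\[
\sum_j\frac{H_{ij}}{K_{ij}}K_{jj}\le H_{ii}-d_i\frac{H_{ii}}{d_i}=0\quad\text{for every }i .
\]
The quadratic form is thus nonpositive on the positive vector $(K_{jj})_j$.
\end{proof}

\subsection{Counting stationary states}

Let $\circ$ denote the entrywise product, and put $b_r=r(r-1)/2=\dim O(r)$. For symmetric weights, the count in the next lemma is the classical one for infinitesimal rotations of a rigid framework.

\begin{lemma}\label{lem:rigid}
Let $\kappa$ be an $m\times m$ matrix with positive entries and $\kappa_{12}\kappa_{23}\kappa_{31}\ne\kappa_{21}\kappa_{32}\kappa_{13}$. For $u\in\R^{m\times r}$ of rank $r\ge2$, let $\nu(u)$ be the codimension in $\R^{m\times r}$ of the range of $T_u:\Gamma\mapsto(\kappa\circ\Gamma)u$, acting on symmetric matrices. Then $\nu(u)\le b_r$. If $r<m$, then $\nu(u)\le b_r-1$ outside a proper algebraic subset.
\end{lemma}

\begin{proof}
Let $u_a$ be the rows of $u$. A matrix with rows $\alpha_a$ is orthogonal to the range exactly when the numbers $t_{ab}=\alpha_a\cdot u_b$ satisfy
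\begin{equation}
\kappa_{ab}t_{ab}+\kappa_{ba}t_{ba}=0\quad\text{for all }a,b .
\label{eq:t}
\end{equation}
In particular $t_{aa}=0$. Choose a set $B$ of $r$ rows forming a basis. The $b_r$ numbers $t_{ab}$ with $a<b$ in $B$ determine $t$ on $B\times B$, and hence $\alpha_a$ for $a\in B$. For $b\notin B$, Eq.~(\ref{eq:t}) then determines $t_{ba}$ for all $a\in B$, and hence $\alpha_b$. So $\nu\le b_r$.

If $r<m$, take $u_1=e_1$, $u_2=e_2$, $u_3=e_1+e_2$, and put $e_3,\dots,e_r$ in other rows. From $t_{aa}=0$ we get $t_{13}=t_{12}$, $t_{23}=t_{21}$ and $t_{31}+t_{32}=0$. By Eq.~(\ref{eq:t}), the last relation becomes
\[
\Big(\frac{\kappa_{12}\kappa_{23}}{\kappa_{21}\kappa_{32}}-\frac{\kappa_{13}}{\kappa_{31}}\Big)t_{12}=0 .
\]
Thus $t_{12}=0$, and choosing $B\supset\{1,2\}$ gives $\nu\le b_r-1$ at this $u$. A minor of $T_u$ certifying this bound is a nonzero polynomial in $u$.
\end{proof}

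To cover classification, we let the outputs of each unit lie in its own subspace.

\begin{lemma}\label{lem:dim}
Let $E_1,\dots,E_N\subset\R^c$ be nonzero subspaces with $m=\sum_i\dim E_i<n$. Let $\cW$ be the $mn$-dimensional space of $N$-tuples of $c\times n$ matrices whose $i$-th member has its columns in $E_i$. Let $\Sigma$ be the set of $(W,R)\in\cW\times\cW$ for which Eq.~(\ref{eq:stat}) has a solution of hidden rank at least two with $W_i=U_iV_i^\top$. Then $\dim\Sigma<mn$.
\end{lemma}

\begin{proof}
Let the columns of $B_i$ be an orthonormal basis of $E_i$. Stack the blocks $u_i=B_i^\top U_i$ into $u$, and the blocks $\hat R_i=B_i^\top R_i$ into $\hat R\in\R^{m\times n}$. Equation~(\ref{eq:stat}) gives
\begin{equation}
V_i=\sum_jK_{ij}\hat R_j^\top u_j,\qquad U_i=\sum_jK_{ij}R_jV_j .
\label{eq:solve}
\end{equation}
Every vector annihilated by $u$ is annihilated by all $V_i$ and $U_i$. So the hidden rank $r$ equals the rank of $u$, and $r\le m$. After a common rotation we delete the unused neurons, so that $u\in\R^{m\times r}$.

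Let $\hat K$ have blocks $K_{ij}B_i^\top B_j$. By Eq.~(\ref{eq:dirichlet}), $\langle x,Kx\rangle_\pi>0$ for $x\ne0$, so the compression $\hat K$ is invertible. Put $\kappa_{ab}=K_{ij}$ for $a$ in block $i$ and $b$ in block $j$. By Lemma~\ref{lem:K}, this matrix satisfies the hypothesis of Lemma~\ref{lem:rigid} after relabeling. Equation~(\ref{eq:solve}) implies
\begin{equation}
T_u\Gamma=\hat K^{-1}u,\qquad\Gamma=\hat R\hat R^\top .
\label{eq:gamma}
\end{equation}
Let $S_r$ be the set of solutions $(u,\hat R)$ of Eq.~(\ref{eq:gamma}) with $u$ of rank $r$. Since $W_i=B_iu_iV_i^\top$, the pair $(W,R)$ is a polynomial function of $(u,\hat R)$. This function is constant on the orbits of the free action $u\mapsto uO$ of $O(r)$ on $S_r$. It therefore suffices to prove, for each $r\ge2$ that occurs, that
\begin{equation}
\dim S_r\le mn+b_r-1 .
\label{eq:goal}
\end{equation}

Put $s=m(m+1)/2$. A nonempty fiber of $\hat R\mapsto\Gamma$ over a matrix of rank $\rho$ is a Stiefel manifold of dimension $\rho n-\rho(\rho+1)/2$. This is strictly increasing for $\rho\le m<n$. Hence it is at most $mn-s$, and at most $mn-s-1$ when $\Gamma$ is singular.

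\emph{Case $r<m$.} For fixed $u$, the symmetric solutions $\Gamma$ of the first equation in (\ref{eq:gamma}) form a set that is empty or affine of dimension $s-mr+\nu(u)$. Generic $u$ contribute $mr$ dimensions and have $\nu\le b_r-1$. The remaining $u$ contribute at most $mr-1$ dimensions and have $\nu\le b_r$. So the pairs $(u,\Gamma)$ have dimension at most $s+b_r-1$. Adding $mn-s$ gives Eq.~(\ref{eq:goal}).

\emph{Case $r=m$.} Now $u$ is invertible, and $\kappa\circ\Gamma=\hat K^{-1}$ fixes $\Gamma$. If this $\Gamma$ is singular, then $\dim S_m\le m^2+mn-s-1$, which is Eq.~(\ref{eq:goal}).

Suppose instead that a solution of Eq.~(\ref{eq:stat}) has $r=m$ and $\hat R$ of rank $m$. By Eq.~(\ref{eq:solve}) and $K_{ij}>0$, each $V_i$ has full column rank. Then $U_i=W_iV_i(V_i^\top V_i)^{-1}$ has its columns in $E_i$, so $U_i=B_iu_i$. Substituting in the first equation of (\ref{eq:stat}) and cancelling $u$ gives
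\[
H_{ij}B_j=K_{ij}R_iR_j^\top B_j\quad\text{for all }i,j .
\]
Hence $E_j\subset E_i$ whenever $q_{ij}>0$, and by strong connectivity all $E_i$ coincide. For a unit vector $e$ in this subspace, $H_{ij}/K_{ij}=(R_i^\top e)\cdot(R_j^\top e)$. The vectors $R_i^\top e$ are independent because $\hat R$ has rank $m$. This contradicts Lemma~\ref{lem:K}(iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shallow}}

(a) Take $E_i=\R^c$. Data admitting a stationary state of hidden rank at least two lie in the image of $\Sigma$ under $(W,R)\mapsto(R_i+W_iC_i)_i$. This image has dimension less than $Ncn$, so it is null.

(b) Here
\begin{equation}
R_i=\frac1P\sum_\mu\big(e_i-p(W_ix_{i\mu})\big)x_{i\mu}^\top .
\label{eq:ce}
\end{equation}
Each column of $R_i$ has zero sum. At a stationary state the same holds for $U_i=\sum_jK_{ij}R_jV_j$, and hence for $W_i$. For each $i$, partition the classes $k\ne i$ according to equality of the corresponding rows $w_k$ of $W_i$. There are finitely many choices of these $N$ partitions, so we fix one.

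Let $E_i$ consist of the zero-sum vectors that are constant on each part. It contains $Ne_i-\mathbf1\ne0$, and $m\le N(N-1)<n$. Let $\cW^\circ\subset\cW$ be the open set on which rows in different parts are distinct. With $X$ denoting all the samples, Eq.~(\ref{eq:ce}) defines an analytic map
\[
\Psi:\cW^\circ\times\R^{NPn}\to\cW\times\cW,\qquad(W,X)\mapsto(W,R).
\]
We must show that $\Psi^{-1}(\Sigma)$ projects to a null set of $X$.

By Lemma~\ref{lem:dim}, $\Sigma$ has codimension greater than $mn$. On the open set where $\Psi$ is a submersion, $\Psi^{-1}(\Sigma)$ is therefore a finite union of manifolds of dimension less than $NPn$. Its projection is null.

It remains to show that, for almost every $X$, the map $\Psi$ is a submersion at $(W,X)$ for all $W\in\cW^\circ$. We use a counting argument in the style of Ref.~\cite{Sontag}. If submersion fails, there are a unit $i$ and a matrix $Y$ with $|Y|=1$ and columns in $E_i$ such that
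\[
\phi(x)=\big(e_i-p(W_ix)\big)\cdot Yx=\frac{\sum_{k\ne i}e^{w_k\cdot x}\,(y_i-y_k)\cdot x}{\sum_ke^{w_k\cdot x}}
\]
has zero gradient at all $P$ samples of unit $i$. Here $y_k$ are the rows of $Y$.

The function $\phi$ is not constant. Indeed, $\phi(0)=0$, distinct exponentials are independent over the polynomials, and $y_k$ is constant on each part. So $\phi\equiv0$ would force all rows of $Y$ to be equal, and they sum to zero.

By analyticity, at each critical point of $\phi$ some partial derivative of order at least one vanishes and has nonzero gradient in $x$. Choose one such derivative for each sample. The $P$ resulting equations have independent differentials, because they involve different samples. The offending triples $(W_i,Y,X)$ thus lie in countably many manifolds of codimension $P$. The pairs $(W_i,Y)$ range over a manifold of dimension less than $2Nn\le P$, so the projection to $X$ is null. \hfill$\square$

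\subsection{Proof of Corollary~\ref{cor}}

If $W_i=uv^\top$, a strictly largest output can occur only at the largest or the smallest entry of $u$. So at most two classes are ever predicted.

For the second claim, consider any stationary state. Since $h\ge2$, after a rotation one neuron has zero weights in every unit. The weights of this neuron span an invariant subspace of the linearized flow, on which it acts as
\[
S+d\,\Pi\otimes I-(\gamma+d)I,\qquad S=\bigoplus_i\begin{pmatrix}0&R_i\\R_i^\top&0\end{pmatrix},
\]
with $d$ and $\Pi$ as in Lemma~\ref{lem:K}. In the $\pi$-inner product, $S$ is self-adjoint and $\|\Pi\|\le1$. The matrix $S$ has at most $Nc$ positive eigenvalues. The largest is $\lambda\ge s_1(\Delta_i-W_i)\ge s_2(\Delta_i)>\gamma+2Ncd$.

For $0\le\tau\le1$, the spectrum of $S+\tau d\,\Pi\otimes I$ lies in the union of the discs of radius $d$ around the eigenvalues of $S$. Since $\lambda>2Ncd$, the component containing $\lambda$ consists of at most $Nc$ discs, all with positive centers. By continuity in $\tau$, it contains an eigenvalue at $\tau=1$. The linearized flow thus has an eigenvalue with real part at least $\lambda-2Ncd-\gamma>0$.

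For a smooth flow, the initial conditions that converge to some equilibrium having an eigenvalue of positive real part form a null set. This follows from the center-stable manifold theorem and a countable cover, and does not require isolated equilibria \cite{PP}. \hfill$\square$

\section{Analytical results at strong coupling}\label{app:deep}

\subsection{Critical points of the pooled loss}

Up to a constant, $\bar\cL=\frac12|W-\bar\Delta|^2+\frac\gamma2|\theta|^2$. Its critical points are well studied \cite{linear}, and we include a proof of the statement we need. Assume that the singular values of $\bar\Delta$ are distinct, positive, different from $\gamma$, and regular values of $m\mapsto m^{D+1}+\gamma m^{1-D}$ on $m>0$. This holds for almost every $\bar\Delta$. We write $dW$ for the differential of $\theta\mapsto W$ and $dW^*$ for its adjoint.

\begin{lemma}\label{lem:bott}
The critical set of $\bar\cL$ is a finite union of $\cG$-orbits. At each critical point, the kernel of the Hessian is the tangent space of the orbit.
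\end{lemma}

\begin{proof}
With $R=\bar\Delta-W$, the critical equations are
\begin{equation}
\gamma\Theta_d=(\Theta_{D+1}\cdots\Theta_{d+1})^\top R\,(\Theta_{d-1}\cdots\Theta_1)^\top .
\label{eq:crit}
\end{equation}
They imply the balance relations $\Theta_{d+1}^\top\Theta_{d+1}=\Theta_d\Theta_d^\top$. Hence, in suitable orthonormal bases, every $\Theta_d$ has the block form $\operatorname{diag}(M,0)$, with the same $M=\operatorname{diag}(m_1,\dots,m_r)>0$. The equations for $d=1$ and $d=D+1$ show that $R$ is block diagonal. They also show that the first $r$ input and output basis vectors are singular pairs of $\bar\Delta$, with singular values $m_k^{D+1}+\gamma m_k^{1-D}$. Conversely, every such choice is critical. There are finitely many choices modulo $\cG$, and each continues smoothly as $\bar\Delta$ varies.

Differentiating along this continuation shows that the range of the Hessian contains that of $dW^*$. So a kernel vector $\psi=(\psi_d)$ satisfies $dW\psi=0$. It also satisfies the linearizations of Eq.~(\ref{eq:crit}) and of the balance relations. Split $\psi_d$ into blocks $\psi_d^{11},\psi_d^{12},\psi_d^{21},\psi_d^{22}$.

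For $D\ge2$, the lower right block of the linearized Eq.~(\ref{eq:crit}) gives $\psi_d^{22}=0$. For $D=1$ it gives $\gamma\psi_1^{22}=(\psi_2^{22})^\top R^{22}$ and $\gamma\psi_2^{22}=R^{22}(\psi_1^{22})^\top$. Both blocks vanish, because $\gamma$ is not a singular value of $\bar\Delta$.

From $dW\psi=0$ we get $\psi_1^{12}=0$ and $\psi_{D+1}^{21}=0$. Balance gives $\psi_{d+1}^{12}=(\psi_d^{21})^\top$. These off-diagonal blocks are exactly those produced by infinitesimal rotations that mix used and unused neurons.

Finally, define $A_0=0$ and $A_d$ recursively by $\psi_d^{11}=A_dM-MA_{d-1}$. The upper left block of $dW\psi$ telescopes to $A_{D+1}M^{D+1}$, so $A_{D+1}=0$. The skew parts of the $A_d$ give a tangent vector of the orbit, which we subtract. With the $A_d$ symmetric,
\[
\sum_d|\psi_d^{11}|^2=\sum_{d=1}^D\big\langle A_d,\ \psi_d^{11}M-M\psi_{d+1}^{11}\big\rangle=0,
\]
since linearized balance says that the second argument is skew.
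\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}}

\emph{Reduction to the mean.} We have $\langle\theta_i,\nabla\cL_i\rangle\ge\gamma|\theta_i|^2-(D+1)|\Delta_i|^2/4$. With Eq.~(\ref{eq:dirichlet}), this shows that all trajectories enter and remain in a ball independent of $\sigma$. Cut off the gradient terms radially outside a larger ball. In the time $\sigma t$, the vector field is $-\Lambda\theta$ plus $1/\sigma$ times a fixed, compactly supported, equivariant field. The matrix $\Lambda$ has a simple zero eigenvalue, and its other eigenvalues have positive real part.

The global center manifold theorem \cite{Vand} now gives, for large $\sigma$, a unique bounded invariant graph over the consensus subspace. It is $O(1/\sigma)$ in the $C^1$ norm, and every trajectory is exponentially asymptotic to one on the graph. By uniqueness, the graph is $\cG$-invariant. On it, in the original time and inside the ball,
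\begin{equation}
\dot{\bar\theta}=-\nabla\bar\cL(\bar\theta)+O(1/\sigma)\quad\text{in }C^1 .
\label{eq:reduced}
\end{equation}

\emph{Persistence of the orbits.} We use the following theorem \cite{HPS}. A compact manifold of equilibria with no normal eigenvalue on the imaginary axis has a neighborhood in which, for every $C^1$-close field, the maximal invariant set is a normally hyperbolic manifold. That manifold is $C^1$-close to the original one and has the same stable and unstable dimensions.

By Lemma~\ref{lem:bott}, each critical orbit $\cO$ of $\bar\cL$ continues to such a manifold $\cO_\sigma$, which we identify with its lift to the graph. Maximality makes $\cO_\sigma$ invariant under $\cG$. Nearest-point projection is then an equivariant diffeomorphism $\cO_\sigma\to\cO$. So $\cO_\sigma$ is a single group orbit, with the same stabilizers as $\cO$. On it, the $W_i$ and the speed are constant, and each trajectory follows a one-parameter subgroup of $\cG$, as in Refs.~\cite{Field,Krupa}.

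An $\omega$-limit set is connected and internally chain recurrent. As $\sigma\to\infty$, limit points of such sets are chain recurrent for the gradient flow of $\bar\cL$. They are therefore critical, since $\bar\cL$ has finitely many critical values \cite{Conley}. For large $\sigma$, every $\omega$-limit set thus lies in one of the neighborhoods above, and hence in one $\cO_\sigma$. This proves that $W_i(t)$ and $|\dot\theta(t)|$ converge.

\emph{Rank.} Let $\cO$ have rank $r$. The element of $\cG$ that flips the signs of all unused neurons at a point of $\cO$ also fixes the corresponding point of $\cO_\sigma$. These neurons therefore have zero weights in every unit, and each $W_i$ has rank at most $r$. By closeness to $\cO$, the rank is exactly $r$.

If $r\le1$, the tangent space of $\cO_\sigma$ is spanned by rotations mixing used and unused neurons, and the sign flip acts on it as $-1$. The velocity is tangent and is fixed by the flip, so it vanishes. A trajectory approaching a normally hyperbolic manifold of equilibria lies in the stable fiber of one of its points \cite{HPS}. This proves (i).

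\emph{Speed.} On $\cO_\sigma$, the vector $\dot{\bar\theta}$ is tangent to a group orbit and hence orthogonal to $\nabla\bar\cL$. Equation~(\ref{eq:reduced}) gives $|\dot{\bar\theta}|=O(1/\sigma)$, and therefore $|\dot\theta|=O(1/\sigma)$.

For the lower bound, let $r\ge2$. Fix $\theta^*\in\cO$, use the bases of Lemma~\ref{lem:bott}, and let $\theta\in\cO_\sigma$ project to $\theta^*$. Let $J$ generate the rotation $e_2e_1^\top-e_1e_2^\top$ of the first hidden layer. Put $\xi_i=\sigma(\theta_i-\bar\theta)$. As $\sigma\to\infty$,
\[
(\Lambda\xi)_i=-\nabla\cL_i(\theta_i)-\dot\theta_i\longrightarrow dW^*(\Delta_i-\bar\Delta),
\]
with $dW$ evaluated at $\theta^*$. The map $\Lambda$ is invertible on tuples of zero mean. So $\xi_i\to dW^*Y_i$, where $(\Lambda Y)_i=\Delta_i-\bar\Delta$ and $\bar Y=0$. By Eq.~(\ref{eq:noether}),
\begin{equation}
\sigma\langle J\theta,\dot\theta\rangle_\pi\longrightarrow\sum_{ij}f_{ij}\,\varpi(Y_i,Y_j),\qquad
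\varpi(Y,Y')=\langle J\,dW^*Y,\,dW^*Y'\rangle .
\label{eq:torque}
\end{equation}

The $d$-th component of $dW^*(e_ke_l^\top)$ is $m_k^{D+1-d}m_l^{d-1}e_ke_l^\top$ for $k,l\le r$. Hence $\varpi(e_1e_1^\top,e_2e_1^\top)=(m_1m_2)^D\ne0$. Place these two matrices at the ends of a link with $f_{ij}\ne0$, and zero elsewhere. The quadratic form in Eq.~(\ref{eq:torque}) then equals $2f_{ij}(m_1m_2)^D$, and subtracting the mean does not change this value.

For fixed $\bar\Delta$, the limit in Eq.~(\ref{eq:torque}) is thus a nonzero polynomial in the deviations $\Delta_i-\bar\Delta$. There are finitely many orbits, so by Fubini's theorem the limit is nonzero on all those of rank at least two, for almost all data. Since $J\theta$ is bounded, $|\dot\theta|\ge a/\sigma$. This proves (ii).

\emph{Basins.} If $\cO$ consists of local minima, then $\cO_\sigma$ is attracting. Now let $D=1$ and $s_2(\bar\Delta)>\gamma$. A critical point of rank at most one has an unused neuron and $s_1(R)\ge s_2(\bar\Delta)$. The gradient flow therefore has the eigenvalue $s_1(R)-\gamma>0$ there. So all stationary states are linearly unstable, and they attract only a null set \cite{PP}. \hfill$\square$

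\section{Details of the examples}

\subsection{Reversible supra-networks}\label{app:rev}

Suppose that a linear map classifies all samples with positive margin. Rescaling it and then taking $\gamma$ small gives $\min\bar\cL<P^{-1}\log2\,\min_i\pi_i$. At every minimizer of $\bar\cL$, each sample then has loss below $\log2$ and is classified with positive margin. The minimizers of $\mathcal F$ in Eq.~(\ref{eq:free}) are stationary and satisfy $\mathcal F\le\min\bar\cL$. They are therefore bounded uniformly in $\sigma$, and as $\sigma\to\infty$ they accumulate only at consensus states that minimize $\bar\cL$. For large $\sigma$, every unit classifies every sample correctly.

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:star}

\begin{lemma}\label{lem:zero}
Let $c$ be even, and let the columns of $Z_1,\dots,Z_k\in\R^{l\times c}$ together span $\R^l$. If $Z_{b,1},\dots,Z_{b,8}$ are sufficiently close to $Z_b$ for each $b$, then there are $O_{b,s}\in O(c)$ with $\sum_{b,s}Z_{b,s}O_{b,s}=0$.
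\end{lemma}

\begin{proof}
Take symmetric orthogonal matrices $F,G$ with $FG=-GF$, for instance the two real Pauli matrices tensored with $I_{c/2}$. Let $O_1,\dots,O_8$ be $\pm I,\pm F,\pm G,\pm FG$. They sum to zero.

If $X$ is orthogonal to the tangent spaces of $O(c)$ at all eight points, then every $O_s^\top X$ is symmetric. So $X$ is symmetric and commutes with $F$ and $G$, and $GFX=XFG=FGX$. This forces $X=0$, so the eight tangent spaces span $\R^{c\times c}$. The map $(O_{b,s})\mapsto\sum_{b,s}Z_bO_{b,s}$ is therefore a submersion at its zero $O_{b,s}=O_s$. The implicit function theorem completes the proof.
\end{proof}

Join a hub to $8k$ leaves by two-way links, and to two more units by a directed triangle. Give all links weight one. This graph is strongly connected and irreversible, with $N=8k+3$. Call the three units of the triangle \emph{passive}.

Let $Z_i=\binom{U_i}{V_i}$ collect the last two layers of unit $i$, with $U_i=\Theta_{i,D+1}$ and $V_i=\Theta_{i,D}^\top$. Let $\vartheta_i$ collect the remaining layers, if any. Set $Z_i=0$ on the passive units. Their data gradients then vanish in every layer. Their equations for $\vartheta$ are linear, and the solution has $\vartheta_{\rm hub}=\beta\tilde\vartheta$. Here $\tilde\vartheta$ is the mean over the leaves, $s=\sigma/N$, and
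\[
\beta=\frac{8ks}{8ks+\gamma+s-s^3/(s+\gamma)^2}\in(0,1).
\]
The stationary equations of the leaves $a$ become the critical equations of the coercive function
\[
\mathcal E=\frac12\sum_a\Big[|W_a-\Delta_a|^2+(\gamma+s)|Z_a|^2+\big(\gamma+s(1-\beta)\big)|\vartheta_a|^2+s\beta|\vartheta_a-\tilde\vartheta|^2\Big].
\]
The only remaining equation is the one for $Z$ at the hub, namely $\sum_aZ_a=0$.

The function $\mathcal E$ is invariant under \emph{independent} rotations $Z_a\mapsto Z_aO_a$. We exhibit data for which every minimizer has $W_a$ of rank $c$ and, after such rotations, consists of eight copies each of matrices $Z_1,\dots,Z_k$ as in Lemma~\ref{lem:zero}. This suffices. Minimizers for nearby data are close to this compact set of minimizers, so they retain rank $c$ and can be rotated to satisfy the hub equation. The data of the passive units are arbitrary.

We use the standard fact that the minimum of $\frac12(|U|^2+|V|^2)$ subject to $UV^\top=X$ is the nuclear norm $\|X\|_*$. When $X$ has rank $c=h$, the minimizer is unique up to $O(c)$.

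(a) Here $n=(k-1)c$ and there is no $\vartheta$. Split the identity of $\R^n$ into blocks $V_1,\dots,V_{k-1}$ of $c$ columns. Put $U_b=I$ for $b<k$, and $(U_k,V_k)=(-I,V_1)$. The columns of the resulting $Z_b$ span $\R^{c+n}$. For each $b$, give eight leaves the data $(1+\gamma+s)U_bV_b^\top$. Soft thresholding of singular values shows that their optimal product is $U_bV_b^\top$. So they minimize $\mathcal E$ exactly at the rotations of $Z_b$.

(b) Take $k=2$. Give eight leaves the data $\Delta_0=\delta\,[I_c\ 0]$ and eight the data $-\Delta_0$. The sign can be absorbed in the last layer, so the single-leaf terms of $\mathcal E$ can all be minimized with equal $\vartheta_a$. Hence every minimizer has equal $\vartheta_a$ and minimizes each leaf's own term.

A map of rank below $c$ costs at least $\delta^2/2$, whereas an exact fit costs $O(\delta^{2/(D+1)})$. For large $\delta$, all $W_a$ therefore have rank $c$, and so does the product $B$ of the common lower layers. The product $U_aV_a^\top$ is then the unique minimizer of the strictly convex function
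\[
X\mapsto\tfrac12|XB\mp\Delta_0|^2+(\gamma+s)\|X\|_* .
\]
Up to rotations, $Z_a=\binom{\pm U}{V}$ with common invertible $U$ and $V$. The columns of these two matrices span $\R^{2c}$, as required. \hfill$\square$

\end{document}
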